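\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm,bm}
\usepackage[algoruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\offdiag}{offdiag}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ones}{{\bf 1}}
\newcommand{\bu}{{\bm u}}
\newcommand{\bv}{{\bm v}}
\newcommand{\bd}{{\bm d}}
\newcommand{\bmm}{{\bm m}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\tO}{\widetilde O}

\title{A subcubic randomized algorithm for the component-wise accurate square root of an M-matrix with an integer triplet}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ be an $n\times n$ M-matrix, possibly singular and reducible, given by a triplet representation with $b$-bit integer entries, and let $\omega\in(2,3]$ be an admissible exponent for matrix multiplication. We give a randomized algorithm that computes every entry of the principal square root of $A$ with relative error at most $\epsilon$ in $\tO(n^{(3+\omega)/2})$ bit operations, where $\tO$ hides powers of $b+\log(n/\epsilon)$. A factored form, which yields any row or column to the same accuracy in $\tO(n^2)$ bit operations, is computed in $\tO(n^\omega)$ bit operations. These bounds do not depend on the spectrum of $A$, although the eigenvalues and the entries to be computed may be exponentially small. Two reductions from graph problems indicate obstacles to obtaining all entries at cost $\tO(n^\omega)$ and to allowing floating point data with large exponents.
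\end{abstract}

\section{Introduction}\label{sec:intro}
This paper concerns the cost of computing each entry of the principal square root $A^{1/2}$ of an M-matrix $A$ with a small relative error. The main example is the Laplacian of a directed graph, a singular M-matrix whose square root generates a random walk with long jumps \cite{bbds}. The rates of these jumps can be exponentially small in the order $n$ even if the edge weights are small integers. A norm-wise error bound gives no information about them.

Recall that an M-matrix has the form $\alpha I-N$, where $N\ge0$ has spectral radius at most $\alpha$. A \emph{triplet representation} of $A$ is a triple $(W,\bu,\bv)$, where $W=-\offdiag(A)$ is the negated off-diagonal part, $\bu>0$, and $\bv=A\bu\ge0$. If $A$ has a triplet, then a zero eigenvalue is semisimple, and $A^{1/2}$ exists and is an M-matrix \cite{uno}.

Bini, Iannazzo, Meini and Meng compute $A^{1/2}$ from a triplet without cancellation, by Cyclic Reduction (CR) in \cite{uno} and by two fixed point iterations in \cite{due}; see \cite{toolbox} for software. Each step takes $O(n^3)$ arithmetic operations, and the number of steps depends on the spectrum. A Laplacian with weights $1$ and $2$ may have a nonzero eigenvalue of size $2^{-\Omega(n)}$, as happens for a path with a drift towards both ends. The convergence rates of \cite{due} are then exponentially close to $1$. CR, which is a form of Newton's iteration, needs $\Omega(n)$ steps to resolve the square root of this eigenvalue, for a total of order $n^4$ operations.

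The fixed point iterations are faster than CR in the experiments of \cite{due}, largely because they can use standard kernels: matrix multiplication and, at alternate steps, an ordinary linear solver. This raises the question of whether a component-wise accurate square root can be built from norm-wise accurate kernels, and so benefit from fast matrix multiplication. There are two difficulties. Fast algorithms satisfy only norm-wise error bounds \cite[Chapter 23]{higham}, so that a direct use of them requires numbers with about $n$ digits. Moreover, the square root may depend on about $n$ spectral scales.

For the inverse, the first difficulty was overcome by Ghadiri and Yang \cite[Theorem 1.6]{gy}. They invert a row diagonally dominant integer M-matrix, with component-wise accuracy, in $\tO(n^{\omega+1/2})$ bit operations, by separating a random set of about $\sqrt n$ indices from the others. Because of the second difficulty, using one such inversion per step of CR, or per node of a quadrature rule, does not give a subcubic bound for the square root.

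Here we prove such a bound for every M-matrix whose triplet consists of $b$-bit integers. Up to powers of $b+\log(n/\epsilon)$, and with probability at least $1-\epsilon$, all entries of $A^{1/2}$ are obtained with relative error $\epsilon$ in $n^{(3+\omega)/2}$ bit operations. A factored form, giving any row or column in quadratic time, is obtained in $n^\omega$ bit operations (Theorem~\ref{th:main}). For $\omega=2.372$ the first exponent is $2.686$. Since $(3+\omega)/2<\omega+1/2$, the whole square root has a smaller exponent than the single inversion of \cite{gy}. We know of no earlier subcubic algorithm for this problem.

We write the off-diagonal part of $A^{1/2}$ in terms of a positive combination of about $n$ resolvents $(tI+A)^{-1}$. We then eliminate a large random set of indices, inverting the pivot block only norm-wise, and show that one such elimination is component-wise accurate for all the small shifts $t$ in the combination. Roughly, when the order has dropped to $n/k$, about $k$ shifts need separate treatment, with numbers of about $k$ digits. The work at that stage is $k^2(n/k)^\omega\le n^\omega$. The sampling argument is adapted from \cite{gy} and goes back to shortest path algorithms \cite{zwick}. The new ingredients are a perturbation theorem that permits recursion on an inexact Schur complement, and the sharing of this recursion among the shifts.

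Section~\ref{sec:prel} fixes the cost model and collects known facts, and Section~\ref{sec:quad} reduces the problem to a sum of resolvents. The perturbation theorem is proved in Section~\ref{sec:pert} and applied to the random elimination in Section~\ref{sec:step}. Section~\ref{sec:alg} contains the algorithm and the main theorem. Section~\ref{sec:hard} relates the restrictions of that theorem to two graph problems, and Section~\ref{sec:concl} draws conclusions.

\section{Preliminaries}\label{sec:prel}
Except in Section~\ref{sec:hard}, $A$ has order $n\ge2$ and a triplet with integer entries at most $2^b$, where $b\ge1$. Data in a fixed floating point format take this form, with $b$ independent of $n$, after scaling by powers of $4$. We fix $0<\epsilon\le1/2$ and set
\[
 L=b+\lceil\log_2(n/\epsilon)\rceil,\qquad \eta=2^{-c_1L},
\]
where $c_1$ is a sufficiently large absolute constant. For nonnegative arrays we write $X\approx_\delta Y$ if $e^{-\delta}Y\le X\le e^\delta Y$ component-wise. Such relations are preserved by sums, while in a product the values of $\delta$ add up.

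\subsection{The cost model}
We fix $\omega\in(2,3]$ such that two $r\times r$ matrices of $p$-bit integers can be multiplied in $pr^\omega\log^{O(1)}(pr)$ bit operations. Every number in this interval larger than the matrix multiplication exponent in characteristic zero is admissible. In particular $\omega=2.372$ is admissible \cite{vxxz}, and according to the preprint \cite{openai} so is every $\omega>9/4$.

Costs are counted in bit operations, and $\tO(f)$ means $O(fL^c)$, with constants depending only on $\omega$. A \emph{floating point number} has a mantissa and an exponent of $O(L)$ bits. The mantissa is taken long enough that a polynomial number, in $n$ and $L$, of successive roundings produces a relative error less than $\eta$.

We shall use the following form of a result of Demmel, Dumitriu and Holtz \cite{ddh}.

\begin{lemma}\label{lem:inv}
Let $B$ be a nonsingular $r\times r$ matrix whose entries are integer multiples of $2^{-p}$. If the entries of $B$ and $B^{-1}$ have modulus at most $2^p$, then $B^{-1}$ can be computed with absolute error $2^{-p}$ at cost $pr^\omega\log^{O(1)}(pr)$.
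\end{lemma}
\begin{proof}
Since $B^{-1}=(B^\top B)^{-1}B^\top$, it suffices to invert a symmetric matrix $M$ with spectrum in $[\kappa^{-1},\kappa]$, with error $\delta<1$ in the spectral norm, where $\log(\kappa/\delta)=O(p+\log r)$. Split $M$ into four blocks of about half the order. The leading block and its Schur complement have spectra in the same interval.

Invert the leading block recursively with error $\delta'=\delta/(c\kappa^c)$, and use the result to form a symmetric approximation of the Schur complement, rounded to accuracy $\delta'$. Its error is at most $2\kappa^2\delta'$, so its spectrum lies in $[(2\kappa)^{-1},2\kappa]$. Invert it recursively with error $\delta'$. For a large enough absolute constant $c$, the block inversion formula gives $M^{-1}$ with error $\delta$. The recursion has depth $\lceil\log_2r\rceil$, so $O((p+\log r)\log(2r))$ bits suffice throughout. Each call makes two recursive calls and $O(1)$ matrix products, which gives the cost.
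\end{proof}

\subsection{Inverses of diagonally dominant M-matrices}
For an $r\times r$ matrix $W\ge0$ with zero diagonal and a vector $\bv\ge0$, put
\[
 \cM(W,\bv)=\diag(W\ones+\bv)-W .
\]
The graph of $W$ has an edge $i\to j$ when $w_{ij}>0$. The M-matrix $B=\cM(W,\bv)$ is nonsingular if and only if every vertex can reach a vertex $j$ with $v_j>0$ \cite[Chapter 6]{bp}.

By the all minors matrix tree theorem \cite{chaiken}, $\det B$ and the entries of the adjugate of $B$ are sums of distinct monomials in the variables $w_{ij},v_i$. Each monomial contains at most one variable from each row $i$, with exponent one. Hence, for nonsingular $B$,
\begin{equation}\label{eq:relpert}
 W'\approx_\delta W,\quad \bv'\approx_\delta\bv\quad\Longrightarrow\quad
 \cM(W',\bv')^{-1}\approx_{2r\delta}B^{-1}.
\end{equation}
The GTH-like algorithm computes $B^{-1}$ from $(W,\bv)$ in $O(r^3)$ floating point operations, with a component-wise relative error of $O(r^3)$ times the machine precision \cite{axy,np}.

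Let $Z=B^{-1}$. For a set $J$ of indices, let $Z^{(J)}$ be the inverse of the principal submatrix obtained by deleting $J$, padded with zeros to order $r$. Give the walk $i_0\to\dots\to i_k$, $k\ge0$, the weight
\begin{equation}\label{eq:walk}
 \frac{w_{i_0i_1}\cdots w_{i_{k-1}i_k}}{b_{i_0i_0}\cdots b_{i_ki_k}} .
\end{equation}
By the Neumann series, $z^{(J)}_{ij}$ is the total weight of the walks from $i$ to $j$ that avoid $J$. In particular $Z^{(J)}$ decreases as $J$ grows. The block inversion formula gives
\begin{gather}
 z_{ij}=z^{(k)}_{ij}+\frac{z_{ik}z_{kj}}{z_{kk}},\label{eq:one}\\
 (WZ^{(k)})_{kj}=\frac{z_{kj}}{z_{kk}},\qquad (Z^{(k)}W)_{jk}=\frac{z_{jk}}{z_{kk}}\qquad (j\ne k).\label{eq:two}
\end{gather}
Since $Z\bv=\ones$, equation \eqref{eq:one} implies
\begin{equation}\label{eq:three}
 1-\frac{z_{ik}}{z_{kk}}=(Z^{(k)}\bv)_i\ge0,\qquad z_{ik}z_{kj}\le z_{kk}z_{ij}.
\end{equation}

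\section{Reduction to a sum of resolvents}\label{sec:quad}
The M-matrix $\left[\begin{smallmatrix}A&-\bv\\0&0\end{smallmatrix}\right]$ annihilates $\left[\begin{smallmatrix}\bu\\1\end{smallmatrix}\right]$, and so does its square root. That square root is therefore $\left[\begin{smallmatrix}A^{1/2}&-A^{1/2}\bu\\0&0\end{smallmatrix}\right]$. Increasing $n$ by one, we may thus assume that $A\bu=0$. It is then enough to compute $P=-\offdiag(A^{1/2})\ge0$, because
\begin{equation}\label{eq:diag}
 (A^{1/2})_{ii}=(P\bu)_i/u_i .
\end{equation}
With $U=\diag(\bu)$ we also have
\begin{equation}\label{eq:scale}
 (tI+A)^{-1}=U\,\cM(WU,t\bu)^{-1},\qquad t>0.
\end{equation}
We apply the trapezoidal rule in the variable $\log t$, as is customary for fractional powers \cite{bm,bonito}. Positivity turns its scalar error bound into a component-wise one.

\begin{lemma}\label{lem:quad}
At cost $\tO(n)$ one can compute a set $\cT\subset[2^{-O(nL)},2^{O(L)}]$ of shifts, with $O(L)$ elements in each interval $[t,2t]$, and weights $\gamma_t>0$, such that
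\[
 \offdiag\Bigl(\sum_{t\in\cT}\gamma_t(tI+A)^{-1}\Bigr)\approx_\eta P .
\]
The shifts and the weights have mantissas of $O(L)$ bits. All the constants are absolute.
\end{lemma}
\begin{proof}
The formula $z^{1/2}=\frac1\pi\int_0^\infty z(t+z)^{-1}t^{-1/2}\,dt$ holds at $z=0$ and, with all its derivatives, for $\operatorname{Re}z>0$. It therefore applies to $A$. Fix $i\ne j$ and let $f(t)=((tI+A)^{-1})_{ij}$. Then
\[
 p_{ij}=\frac1\pi\int_0^\infty t^{1/2}f(t)\,dt,\qquad
 f(t)=\int_0^\infty e^{-tx}(e^{-xA})_{ij}\,dx .
\]
Let $0<h\le1$ and $t_k=e^{kh}$. For $x>0$, the Poisson summation formula gives
\[
 h\sum_{k\in\mathbb Z}t_k^{3/2}e^{-t_kx}
 =\sum_{\ell\in\mathbb Z}\Gamma\bigl(\tfrac32-2\pi\mathrm i\ell/h\bigr)\,x^{-3/2+2\pi\mathrm i\ell/h}.
\]
The term $\ell=0$ equals $\int_0^\infty t^{1/2}e^{-tx}dt$. Since $|\Gamma(\frac32+\mathrm iy)|^2=\pi(\frac14+y^2)/\cosh(\pi y)$, the other terms amount to a relative error $O(e^{-1/h})$, uniformly in $x$. Multiplying by $(e^{-xA})_{ij}\ge0$ and integrating, we obtain
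\begin{equation}\label{eq:trap}
 \frac h\pi\sum_{k\in\mathbb Z}t_k^{3/2}f(t_k)\approx_{\eta/3}p_{ij}
\end{equation}
for some $h$ with $1/h=O(L)$.

To truncate the sum we may assume $f\not\equiv0$. Let $\alpha=\max_ka_{kk}\le n4^b$. There is a path from $i$ to $j$, and its edges have weight at least $1$, so $f(1)\ge(1+\alpha)^{-n}$. From $(tI+A)^{-1}\bu=\bu/t$ we get $f(t)\le2^b/t$. The expansion
\[
 f(t)=\sum_{k\ge1}((\alpha I-A)^k)_{ij}\,(t+\alpha)^{-k-1}
\]
shows that $(t+\alpha)^2f(t)$ is nonincreasing. Consequently
\[
 \frac{t^{3/2}f(t)}{f(1)}\le
 \begin{cases}2^b(1+\alpha)^n\,t^{1/2},&t\le1,\\ (1+\alpha)^2\,t^{-1/2},&t\ge1.\end{cases}
\]
Now $f(1)$ is the term $k=0$ of the sum in \eqref{eq:trap}. Summing two geometric series, we see that discarding the nodes outside an interval $[2^{-O(nL)},2^{O(L)}]$ changes the sum by a factor at most $e^{\eta/3}$. By \eqref{eq:relpert} and \eqref{eq:scale}, the same holds for the rounding of nodes and weights to $O(L)$ bits.
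\end{proof}

\section{Block elimination with an inexact inverse}\label{sec:pert}
In this section $B=\cM(W,\bv)$ is any nonsingular matrix of order $r$ with real data, and $Z=B^{-1}$. Partition the indices into $T$, to be eliminated, and $S$, to be kept, and let $G=B_{TT}^{-1}$. For a nonnegative matrix $X$ indexed by $T$, define
\begin{gather*}
 C_X=\begin{bmatrix}X&0\\0&0\end{bmatrix},\qquad
 H_X=\begin{bmatrix}XW_{TS}\\ I\end{bmatrix},\qquad
 K_X=\begin{bmatrix}W_{ST}X& I\end{bmatrix},\\
 W_X=\offdiag(W_{SS}+W_{ST}XW_{TS}),\qquad B_X=\cM(W_X,K_X\bv).
\end{gather*}
For $X=G$ this is a step of block GTH elimination. The matrix $B_G$ is the Schur complement of $B_{TT}$, and
\begin{equation}\label{eq:exact}
 \begin{gathered}
 B_G^{-1}=Z_{SS},\qquad H_GZ_{SS}=Z_{:,S},\qquad Z_{SS}K_G=Z_{S,:},\\
 Z=C_G+H_GZ_{SS}K_G .
 \end{gathered}
\end{equation}

We show that $X$ need not approximate $G$ with a small relative error. It is enough that the error be small compared with inverses in which at most two indices of $S$ are deleted, and their entries may be much larger than those of $G$. The numbers $q_{k\ell}$ in the proof are related to the sensitivities used for stationary distributions in \cite{tvw}.

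\begin{theorem}\label{th:pert}
Let $8r^2\delta\le1$, and let $X\ge0$ satisfy
\begin{equation}\label{eq:hyp}
 |X-G|\le\delta\,Z^{(J)}_{TT}\qquad\text{for every }J\subseteq S\text{ with }|J|\le2 .
\end{equation}
Then $B_X$ is nonsingular and $C_X+H_XB_X^{-1}K_X\approx_{12r^2\delta}Z$.
\end{theorem}
\begin{proof}
For distinct $k,\ell\in S$ put $q_{k\ell}=(WZ^{(k,\ell)}W)_{k\ell}$. We first prove that
\begin{equation}\label{eq:key}
 q_{k\ell}\,|z_{kj}-z_{\ell j}|\le z_{kj}/z_{kk}\qquad\text{for all }j .
\end{equation}
Apply \eqref{eq:one} and \eqref{eq:two} to the matrix with $k$ deleted, with pivot $\ell$. This gives $z^{(k)}_{ij}\ge(Z^{(k,\ell)}W)_{i\ell}\,z^{(k)}_{\ell j}$ for all $i,j$. Multiplying by $w_{ki}$, summing over $i$ and using \eqref{eq:two}, we get
\[
 q_{k\ell}\,z^{(k)}_{\ell j}\le(WZ^{(k)})_{kj}\le z_{kj}/z_{kk}.
\]
Multiplying by $v_j$ and summing over $j$ yields
\begin{equation}\label{eq:kill}
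 q_{k\ell}\,(Z^{(k)}\bv)_\ell\le(WZ^{(k)}\bv)_k\le1/z_{kk}.
\end{equation}
By \eqref{eq:one} and \eqref{eq:three}, we have $z_{kj}-z_{\ell j}=(Z^{(k)}\bv)_\ell\,z_{kj}-z^{(k)}_{\ell j}$. After multiplication by $q_{k\ell}$, this is a difference of two numbers in $[0,z_{kj}/z_{kk}]$, which proves \eqref{eq:key}.

Next we compare $B_X$ with $B_G$. Let $D=W_X-W_G$ and $\bd=(K_X-K_G)\bv$. Hypothesis \eqref{eq:hyp} with $J=\{k,\ell\}$ gives $|D_{k\ell}|\le\delta q_{k\ell}$. With $J=\{k\}$, in view of \eqref{eq:kill}, it gives $|d_k|\le\delta/z_{kk}$. The matrix $E=B_X-B_G$ satisfies
\[
 (EZ_{SS})_{kj}=d_kz_{kj}+\sum_{\ell\in S\setminus\{k\}}D_{k\ell}(z_{kj}-z_{\ell j}).
\]
Thus, by \eqref{eq:key}, $|EZ_{SS}|\le r\delta\Lambda Z_{SS}$, where $\Lambda=\diag(1/z_{kk})_{k\in S}$. From \eqref{eq:three} we have
\begin{equation}\label{eq:zlz}
 Z_{:,S}\,\Lambda\, Z_{S,:}\le rZ .
\end{equation}
Hence, for $p\ge1$, $|EZ_{SS}|^p\le r^{-1}(r^2\delta)^p\Lambda Z_{SS}$ and $Z_{SS}|EZ_{SS}|^p\le(r^2\delta)^pZ_{SS}$. The Neumann series for $B_X^{-1}=Z_{SS}(I+EZ_{SS})^{-1}$ therefore converges, and
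\begin{equation}\label{eq:mid}
 |B_X^{-1}-Z_{SS}|\le2r^2\delta\,Z_{SS}.
\end{equation}

Finally, \eqref{eq:hyp} with $|J|\le1$ and \eqref{eq:two} give
\[
 |C_X-C_G|\le\delta Z,\qquad |H_X-H_G|\le\delta Z_{:,S}\Lambda,\qquad |K_X-K_G|\le\delta\Lambda Z_{S,:}.
\]
Using \eqref{eq:exact} and \eqref{eq:zlz}, we obtain
\[
 |C_X+H_XZ_{SS}K_X-Z|\le(\delta+2r\delta+r^2\delta^2)Z\le4r\delta Z .
\]
Since $C_X,H_X,K_X\ge0$, we may replace $Z_{SS}$ by $B_X^{-1}$ at the price of the relative error in \eqref{eq:mid}. The claim follows from $|\log(1+x)|\le2|x|$ for $|x|\le1/2$.
\end{proof}

\section{One elimination for all the small shifts}\label{sec:step}
A \emph{pencil} of order $r$ and length $\beta$, where $\beta\ge1$ is an integer, is a triple $\cP=(W,\bv,\bmm)$ with nonnegative integer entries, such that $W$ is $r\times r$ with zero diagonal and $W\ones+\bv+\bmm\le2^\beta\ones$. We require it to be of one of two types: \emph{proper}, if $\bmm>0$, or \emph{constant}, if $\bmm=0$ and $\cM(W,\bv)$ is nonsingular. Its resolvent is
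\[
 R_\cP(t)=\cM(W,\bv+t\bmm)^{-1},\qquad t>0 .
\]
By \eqref{eq:scale}, our problem concerns the proper pencil $(WU,0,\bu)$, of length $O(L)$.

We use the parameters
\begin{equation}\label{eq:par}
 \lambda=c_2L,\qquad \rho=\bigl\lceil(36\lambda)^{2/(\omega-2)}\bigr\rceil,\qquad s=2\rho\lambda,
\end{equation}
where the integer constant $c_2$ is large and will be fixed in Section~\ref{sec:alg}. All three are $\tO(1)$. To a pencil of length $\beta$ we associate the number $\xi=2^{-s\beta}$. For $c_2$ large enough,
\begin{equation}\label{eq:small}
 4ns\,2^{2\beta}\xi\le\eta\qquad\text{for every }\beta\ge1 .
\end{equation}

A \emph{small trap} is a strongly connected component of the graph of $W$ that has at most $s$ vertices and no outgoing edge, and on which $\bv$ vanishes. A random set may miss a small trap, leaving a singular pivot block. The next lemma removes this possibility. Let $\Pi$ be the diagonal matrix with ones at the vertices of the small traps and zeros elsewhere, and put $\widehat\bv=\bv+\xi^2\Pi\bmm$. A constant pencil has $\Pi=0$.

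\begin{lemma}\label{lem:trap}
For every $t>0$ we have $R_\cP(t)\approx_\eta\cM(W,\widehat\bv+t\bmm)^{-1}(I+\xi^2t^{-1}\Pi)$.
\end{lemma}
\begin{proof}
Order the small traps last. The two matrices being inverted are block upper triangular and differ only in the diagonal blocks of the traps. Thus the columns of their inverses outside the traps coincide. The columns belonging to a given trap have the form $FR_0(t)$ in one inverse and $FR_0(t+\xi^2)$ in the other, where $R_0$ is the resolvent of the pencil restricted to the trap and $F\ge0$ is the same matrix. It suffices to show that $tR_0(t)\approx_\eta(t+\xi^2)R_0(t+\xi^2)$.

An entry of $tR_0(t)$ is a quotient of two polynomials: an entry of the adjugate, and the determinant divided by $t$. By the matrix tree theorem, each of these polynomials $p$ has nonnegative integer coefficients, degree at most $s$, and $p(1)\le2^{s\beta}=\xi^{-1}$. Also $p(0)\ge1$, because an irreducible singular M-matrix has a positive adjugate and $\bmm>0$. For $t\le1$ we have $p'(t)/p(t)\le p'(1)\le s/\xi$, and for $t\ge1$ we have $p'(t)/p(t)\le s$. Hence $0\le\log p(t+\xi^2)-\log p(t)\le s\xi\le\eta$.
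\end{proof}

The reduction step is Algorithm~\ref{alg:reduce}. It does not involve any shift, and its only inexact operation is the norm-wise inversion.

\begin{algorithm}
 \KwIn{a pencil $\cP=(W,\bv,\bmm)$ of order $r>3s$ and length $\beta$}
 \KwOut{matrices $C,H,K,\Pi$ and a pencil $\cP'$}
 Find the small traps and form $\Pi$ and $\widehat\bv$\;
 Put each index in $S$ independently with probability $1/(2\rho)$, and let $T$ be the complement\;
 Approximate $G_0=(\cM(W,\widehat\bv)_{TT})^{-1}$ with absolute error $\xi^3$ by Lemma~\ref{lem:inv}\;
 Subtract $\xi^3$ from each entry, round down to a multiple of $\xi^3$, and replace negative entries by zero; call the result $X$\;
 Compute exactly $C=C_X$, $H=\xi^{-5}H_X$, $K=K_X$ and $\cP'=\xi^{-5}(W_X,K_X\widehat\bv,K_X\bmm)$.
 \caption{Reduction of a pencil}\label{alg:reduce}
\end{algorithm}

\begin{theorem}\label{th:step}
Let $\cP$ have order $3s<r\le n$ and length $\beta$, with $\log\beta=O(L)$, and fix $0<t\le\xi^4$. With probability at least $1-3n^4e^{-\lambda}/\eta$, the following hold.
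\begin{itemize}
\item[(i)] Algorithm~\ref{alg:reduce} has cost $\tO(\beta r^\omega)$. It returns a pencil $\cP'$ of the same type as $\cP$, of order at most $r/\rho$ and length $9s\beta$.
\item[(ii)] The matrices $C,H,K$ are nonnegative, and $H$ and $\xi^{-3}K$ have integer entries at most $\xi^{-9}$.
\item[(iii)] $R_\cP(t)\approx_{25n^2\eta}\bigl(C+HR_{\cP'}(t)K\bigr)\bigl(I+\xi^2t^{-1}\Pi\bigr)$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $B=\cM(W,\widehat\bv+t\bmm)$, $Z=B^{-1}$ and $G=B_{TT}^{-1}$. The diagonal entries of $B$ are at most $2^\beta$, and the nonzero entries of $W$ are at least $1$. Hence a path with at most $s$ vertices has weight \eqref{eq:walk} at least $\xi$. A fixed set of at least $s$ vertices is missed by $S$ with probability at most $(1-1/(2\rho))^s\le e^{-\lambda}$. By Chernoff's bound, $|S|>r/\rho$ has probability at most $e^{-r/(6\rho)}\le e^{-\lambda}$.

\emph{The pivot block.} If at most $s$ vertices are reachable from $i$, they include a strongly connected component without outgoing edges, and hence a vertex $j$ with $\widehat v_j\ge\xi^2$. Otherwise, except with probability $e^{-\lambda}$, the set $S$ meets the first $s$ vertices of a breadth-first search from $i$. Let $\bd=\widehat\bv_T+W_{TS}\ones$ be the vector of row sums of $\cM(W,\widehat\bv)_{TT}$. We conclude that, except with probability $re^{-\lambda}$, every $i\in T$ has a path inside $T$, with at most $s$ vertices, to some $j$ with $d_j\ge\xi^2$.

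In this case $G_0$ exists. Appending that path to the closed walks at $i$ shows that $(G_0)_{ij}\ge\xi(G_0)_{ii}$. Since $G_0\bd=\ones$, we get $(G_0)_{ii}\le\xi^{-3}$. By \eqref{eq:three}, all entries of $G_0$ are at most $\xi^{-3}$. Lemma~\ref{lem:inv} applies with $p=3s\beta$, and
\begin{equation}\label{eq:chop}
 0\le (G_0-X)_{ij}\le\min\{(G_0)_{ij},\,\xi^2\}.
\end{equation}

\emph{The shift.} We have $0\le G\le G_0$ and $G_0-G=tG\diag(\bmm_T)G_0$. By \eqref{eq:three} and \eqref{eq:small},
\[
 G_0-G\le t\Bigl(\sum_{k\in T}m_k(G_0)_{kk}\Bigr)G_0\le r2^\beta\xi\,G_0\le\tfrac\eta2G_0,
\]
so that
\begin{equation}\label{eq:freeze}
 0\le G_0-G\le\eta G .
\end{equation}

\emph{The small entries.} Fix a set $J$ with $|J|\le2$ and indices $i,j$ with $z^{(J)}_{ij}<\xi$. Every walk from $i$ to $j$ that avoids $J$ visits more than $s$ distinct vertices, since otherwise it would contain a path from $i$ to $j$ of weight at least $\xi$. The total weight of those walks that also avoid $S$ thus has expectation at most $e^{-\lambda}z^{(J)}_{ij}$. When $J\subseteq S$ and $i,j\in T$, this total weight is $g_{ij}$. Apply Markov's inequality and a union bound over at most $r^4$ choices of $(J,i,j)$. Except with probability $r^4e^{-\lambda}/\eta$, we find
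\begin{equation}\label{eq:alt}
 z^{(J)}_{ij}\ge\xi\quad\text{or}\quad g_{ij}\le\eta z^{(J)}_{ij}
 \qquad (J\subseteq S,\ |J|\le2,\ i,j\in T).
\end{equation}

\emph{Conclusion.} Assume that none of the exceptional events occurs. In both cases of \eqref{eq:alt}, the bounds \eqref{eq:chop} and \eqref{eq:freeze} give $0\le G_0-X\le2\eta Z^{(J)}_{TT}$. Since $G\le Z^{(J)}_{TT}$, we also have $0\le G_0-G\le\eta Z^{(J)}_{TT}$. Therefore \eqref{eq:hyp} holds with $\delta=2\eta$. The matrix $B_X$ of Theorem~\ref{th:pert} is $\cM(W_X,K_X\widehat\bv+tK_X\bmm)$, so $B_X^{-1}=\xi^{-5}R_{\cP'}(t)$. Theorem~\ref{th:pert} and Lemma~\ref{lem:trap} now give (iii).

The entries of $X$ are multiples of $\xi^3$ and those of $\widehat\bv$ are multiples of $\xi^2$, so $\cP'$ has integer entries. Its length is $9s\beta$ because, by \eqref{eq:small},
\[
 W_X\ones+K_X(\widehat\bv+\bmm)\le\bigl(2^{\beta+1}+r2^{2\beta+1}\xi^{-3}\bigr)\ones\le\xi^{-4}\ones .
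\]
If $\bmm>0$, then $K_X\bmm>0$. If $\bmm=0$, then $K_X\bmm=0$ and $B_X$ is nonsingular. So the type is preserved. The entries of $H_X$ and $K_X$ are multiples of $\xi^3$ bounded by $r2^\beta\xi^{-3}\le\xi^{-4}$, which proves (ii). The cost is that of Lemma~\ref{lem:inv}, of $O(1)$ matrix products on $O(s\beta)$-bit numbers, and of finding the strongly connected components.
\end{proof}

\section{The algorithm and its cost}\label{sec:alg}
A \emph{formula} is an expression built from stored nonnegative matrices and scalars by sums and products. Its \emph{size} is the number of stored entries, counted with repetitions. A formula can be applied to a nonnegative vector, on either side, without subtractions and with a number of arithmetic operations proportional to its size.

Algorithm~\ref{alg:sum} builds a formula for $\sum_{t\in\cT}\gamma_tR_\cP(t)$. The shifts $t\le\xi^4$ share one reduction, while each remaining shift is absorbed into a constant pencil. Terms involving a pencil of order zero are omitted.

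\begin{algorithm}
 \textbf{Procedure} $\operatorname{Inv}(\cP)$, for a constant pencil of order $r$:\\
 \Indp
 If $r\le3s$, round the data to floating point numbers and return the inverse computed by the GTH-like algorithm\;
 Otherwise apply Algorithm~\ref{alg:reduce} and return the formula $C+H\operatorname{Inv}(\cP')K$\;
 \Indm
 \textbf{Procedure} $\operatorname{Sum}(\cP,\cT,(\gamma_t))$, for a proper pencil $(W,\bv,\bmm)$ of order $r$:\\
 \Indp
 If $r\le3s$, round the data, compute each $R_\cP(t)$ by the GTH-like algorithm, and return the matrix $\sum_t\gamma_tR_\cP(t)$\;
 Otherwise let $\cT'=\{t\in\cT:t\le\xi^4\}$ and apply Algorithm~\ref{alg:reduce}\;
 For $t\in\cT\setminus\cT'$ set $Y_t=\xi^{-5}\operatorname{Inv}\bigl(\xi^{-5}(W,\bv+t\bmm,0)\bigr)$\;
 For $e=0,1$ set $F_e=\bigl(\sum_{t\in\cT'}\gamma_tt^{-e}\bigr)C+H\operatorname{Sum}(\cP',\cT',(\gamma_tt^{-e}))K$\;
 Return the formula $F_0+\xi^2F_1\Pi+\sum_{t\in\cT\setminus\cT'}\gamma_tY_t$.
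 \caption{A formula for a sum of resolvents}\label{alg:sum}
\end{algorithm}

To obtain all the entries we must multiply the formula out. The exponents of the intermediate results may vary widely. However, every dense matrix product in the formula has a factor $H$ or $K$, whose entries have a limited range. The next lemma exploits this by the sorting and grouping device used for dominance and bottleneck products \cite{matousek,dp}.

\begin{lemma}\label{lem:prod}
Let $F,X\ge0$ be of order $r\le n$. Suppose that $F$ has integer entries at most $2^p$, with $p\ge1$ and $\log p=O(L)$, and that $X$ has floating point entries. Then $FX$ can be computed with component-wise relative error $O(\eta)$ at cost $\tO(pr^{(3+\omega)/2})$.
\end{lemma}
\begin{proof}
Let $g=\lceil r^{(3-\omega)/2}\rceil$. Sort each column of $X$ in decreasing order and divide it into $g$ consecutive groups of at most $\lceil r/g\rceil$ entries. Write $X=X_1+\dots+X_g$, where $X_k$ holds the $k$th group of each column, in the original positions. Let $\mu_{kj}$ be the largest entry in column $j$ of $X_k$. If $\mu_{kj}>0$, round this column down to multiples of the largest power of $2$ not exceeding $\eta\mu_{kj}/(r2^p)$. Call the resulting matrix $X_k'$.

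Up to column scaling, $X_k'$ is a matrix of $(p+O(L))$-bit integers. Compute every $FX_k'$ exactly, and find the zero pattern of every $FX_k$ by a product of $0$--$1$ matrices. This costs $\tO(pgr^\omega)$.

For a pair $(i,j)$, let $k$ be the first index with $(FX_k)_{ij}\ne0$; if there is none, return zero. Compute $(FX_k)_{ij}$ directly in $O(r/g)$ floating point operations, and add $\sum_{\ell>k}(FX_\ell')_{ij}$. The nonzero entries of $F$ are at least $1$, so $(FX)_{ij}\ge\mu_{\ell j}$ for all $\ell>k$. The error due to the use of the $X'_\ell$ is therefore at most $\eta\max_{\ell>k}\mu_{\ell j}\le\eta(FX)_{ij}$. This last phase costs $\tO(r^3/g+pgr^2)$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let $A$ be an $n\times n$ M-matrix with a triplet representation $(W,\bu,\bv)$ whose entries are integers at most $2^b$, and let $0<\epsilon\le1/2$. There is a randomized algorithm with the following properties.
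\begin{itemize}
\item[(a)] In $\tO(n^\omega)$ bit operations it builds a formula of size $\tO(n^2)$. From this formula it computes any row or column of $A^{1/2}$, or the vector $A^{1/2}\bu$, in $\tO(n^2)$ bit operations.
\item[(b)] It computes all the entries of $A^{1/2}$ in $\tO(n^{(3+\omega)/2})$ bit operations.
\end{itemize}
With probability at least $1-\epsilon$, all these entries have relative error at most $\epsilon$; in particular, the zero entries are exact.
\end{theorem}
\begin{proof}
As in Section~\ref{sec:quad}, assume $A\bu=0$. Take $\cT$ and $(\gamma_t)$ from Lemma~\ref{lem:quad}, call $\operatorname{Sum}$ on the pencil $(WU,0,\bu)$, of length $\beta_0=O(L)$, and multiply the result on the left by $U$.

For large $c_2$, the shifts have at most $s$ mantissa bits and are at most $2^s$. In any call, a shift $t>\xi^4$ is then a multiple of $\xi^5$ and is at most $\xi^{-1}$. Thus the argument passed to $\operatorname{Inv}$ is a constant pencil of length $9s\beta$. Each reduction divides the order by at least $\rho$, so reductions are nested at most $\log_\rho n$ deep. Since $9s\le\rho^2$, every length $\beta$ that occurs is at most $9s\beta_0n^2$. Hence $\log\beta=O(L)$, and all floating point exponents have $O(L)$ bits.

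\emph{Accuracy.} There are at most $2n$ calls of $\operatorname{Sum}$, each with $O(nL^2)$ shifts. In one call, a small shift requires one application of Theorem~\ref{th:step}, and any other shift requires at most $\log_2n$ applications. This makes $O(n^2L^3)$ applications, with a constant independent of $c_2$. Each reduction uses fresh random bits, so Theorem~\ref{th:step} applies conditionally on the success of the earlier ones. The probability of any failure is $O(n^6L^3e^{-\lambda}/\eta)$. We fix $c_2$ so large that this is at most $\epsilon/2$. The remaining $\epsilon/2$ covers the approximation of the sampling probability with $O(L)$ random bits. The computation is stopped if it breaks down or exceeds the cost bounds below.

If no failure occurs, we multiply (iii) of Theorem~\ref{th:step} by $\gamma_t$ and sum over $\cT'$. This shows that each level of nesting adds at most $25n^2\eta$ to the error, measured by $\approx$. The base cases, Lemma~\ref{lem:quad} and the rounding of the stored entries add $O(\eta\log n)$. So does the evaluation, whether on a vector or by Lemma~\ref{lem:prod}. We thus obtain the entries of $P$, and by \eqref{eq:diag} the diagonal of $A^{1/2}$, with relative error $O(n^2\eta\log n)$. This is at most $\epsilon$ for large $c_1$.

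\emph{Cost of (a).} Since $9s=18\lambda\rho$, the choice \eqref{eq:par} gives
\begin{equation}\label{eq:ratio}
 2(9s)^2\rho^{-\omega}\le\tfrac12,\qquad 2(9s)\rho^{-2}\le\tfrac12 .
\end{equation}
On a pencil of order $r$ and length $\beta$, the procedure $\operatorname{Inv}$ returns a formula of size $O(r^2)$ at cost
\[
 \sum_{k\ge0}\tO\bigl((9s)^k\beta\,(r\rho^{-k})^\omega\bigr)=\tO(\beta r^\omega).
\]
In a call of $\operatorname{Sum}$, the shifts outside $\cT'$ lie in $(2^{-4s\beta},2^s]$, so there are $\tO(\beta)$ of them. Apart from its two recursive calls, $\operatorname{Sum}$ therefore costs $\tO(\beta^2r^\omega+n)$ and contributes $\tO(\beta r^2)$ to the size. The term $n$ accounts for the weights and for the base case, and its total over all calls is $\tO(n^2)$.

At depth $k$ there are at most $2^k$ calls of $\operatorname{Sum}$, with $r\le n\rho^{-k}$ and $\beta=(9s)^k\beta_0$. By \eqref{eq:ratio}, the total cost and size are
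\[
 \sum_{k\ge0}\tO\bigl(2^k(9s)^{2k}\rho^{-k\omega}n^\omega\bigr)=\tO(n^\omega),\qquad
 \sum_{k\ge0}\tO\bigl(2^k(9s)^{k}\rho^{-2k}n^2\bigr)=\tO(n^2).
\]
Applying the formula, in floating point arithmetic, to the $j$th coordinate vector on both sides gives row $j$ and column $j$ of $P$. Then \eqref{eq:diag} gives their common diagonal entry of $A^{1/2}$. The vector $A^{1/2}\bu$ of the original problem comes from the last column of the bordered matrix.

\emph{Cost of (b).} Keep the exact matrices $H$ and $K$, and evaluate the formula from the inside out. By (ii) of Theorem~\ref{th:step}, a product $HYK$ takes two applications of Lemma~\ref{lem:prod} with $p=9s\beta$, after padding with zeros and, for the second one, transposing. Its cost is $\tO(\beta r^{\omega'})$, where $\omega'=(3+\omega)/2$. Since $\omega'\ge\omega$, the first inequality in \eqref{eq:ratio} holds with $\omega'$ in place of $\omega$. The same summation as before gives $\tO(n^{\omega'})$.
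\end{proof}

\begin{remark}\rm
Theorem~\ref{th:main} holds for $A^\nu$, for each fixed rational $0<\nu<1$, with constants depending on $\nu$. Only Lemma~\ref{lem:quad} changes. The density $t^{1/2}/\pi$ becomes $t^\nu\sin(\pi\nu)/\pi$, the function $|\Gamma(1+\nu+\mathrm iy)|$ again decays exponentially, and the two tails decay as $t^\nu$ and $t^{\nu-1}$.
\end{remark}

\section{On the restrictions in the main theorem}\label{sec:hard}
One may ask whether all the entries can be found at cost $\tO(n^\omega)$, and whether part (a) extends to floating point data with large exponents. We show that either improvement would yield a new algorithm for a well-studied graph problem.

The first reduction uses the standard encoding of a min-plus product in an unweighted directed graph; see \cite{cvx}.

\begin{proposition}\label{prop:apsp}
Let $X$ and $Y$ be $n\times m$ and $m\times n$ matrices with entries in $\{0,\dots,\ell\}\cup\{\infty\}$, where $\ell\ge1$ and $m\ell\le n$. One can construct a Laplacian $A$ of order at most $5n+1$, with integer weights $O(n^2)$ and a simple zero eigenvalue, such that approximations of the entries of $A^{1/2}$ within a factor $2$ determine all the numbers $\min_k(x_{ik}+y_{kj})$.
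\end{proposition}
\begin{proof}
Take sources $\sigma_i$, targets $\tau_j$ and, for each $k$, a directed path $(k,\ell)\to(k,\ell-1)\to\dots\to(k,-\ell)$. For the finite entries, add the edges $\sigma_i\to(k,x_{ik})$ and $(k,-y_{kj})\to\tau_j$. Let $E$ be the adjacency matrix of this acyclic graph, and let $\theta=256n^2$. Join every vertex to one new absorbing vertex, with the weight that makes its total outgoing weight equal to $\theta$. The Laplacian has leading block $\theta I-E$, and
\[
 (\theta I-E)^{1/2}=\theta^{1/2}\Bigl(I-\sum_{d\ge1}c_d\theta^{-d}E^d\Bigr),\qquad
 \frac1{4d^2}\le c_d=\Bigl|\binom{1/2}{d}\Bigr|\le\frac12 .
\]
There is exactly one path from $\sigma_i$ to $\tau_j$ for each $k$ with $x_{ik}+y_{kj}<\infty$, and its length is $x_{ik}+y_{kj}+2$. If there is no path, the entry $(\sigma_i,\tau_j)$ is zero. Otherwise let $d$ be the least length. The modulus of the entry lies between $\theta^{1/2-d}/(64\ell^2)$ and $m\theta^{1/2-d}/2$. Since $\theta>128m\ell^2$, these intervals remain disjoint for different $d$ when enlarged by a factor $2$ on each side.
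\end{proof}

Zwick's algorithm \cite{zwick} reduces all-pairs shortest paths in an unweighted directed graph to polylogarithmically many such products. A cost $\tO(n^\omega)$ in part (b), for every admissible $\omega$, would therefore solve that problem in matrix multiplication time.

The second reduction uses the interaction of the spectral scales. A single entry of the square root of a triangular M-matrix can encode a minimum weight triangle, whereas a column of its inverse takes only $O(n^2)$ arithmetic operations.

\begin{proposition}\label{prop:tri}
Let $X,Y,Z$ be $n\times n$ matrices with entries in $\{0,\dots,M\}$, $M\ge1$, and let $\mu=\min_{k,i,j}(x_{ki}+y_{ij}+z_{jk})$. One can construct an M-matrix $A=\cM(W,\bv)$ of order $4n+2$, whose nonzero data are powers of $2$ with exponents of $O(\log(nM))$ bits, such that an approximation of one entry of $A^{1/2}$ within a factor $2$ determines $\mu$.
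\end{proposition}
\begin{proof}
Let $\theta=\Theta(n^4)$ be a power of $2$, with a sufficiently large constant. Put $t_k=\theta^{-12Mk}$ and $\delta=t_n/\theta$. Take vertices $\sigma,\tau$ and four layers $(1,k),\dots,(4,k)$, $k=1,\dots,n$. The paths from $\sigma$ to $\tau$ are
\[
 \sigma\to(1,k)\to(2,i)\to(3,j)\to(4,\ell)\to\tau,
\]
and their five edges have weights $\delta t_k^{1/4}$, $\delta\theta^{-x_{ki}}$, $\delta\theta^{-y_{ij}}$, $\delta\theta^{-z_{j\ell}}$, $\delta t_\ell^{1/4}$. There are no other edges. Let $\bv$ equal $t_k$ at $(1,k)$ and $(4,k)$, and $1$ elsewhere. Each diagonal entry of $A$ lies between the corresponding entry of $\bv$ and its double.

We use the integral for $p_{ij}$ in the proof of Lemma~\ref{lem:quad} and the weights \eqref{eq:walk}. Up to absolute constant factors, the path above contributes to $|(A^{1/2})_{\sigma\tau}|$ the product of its edge weights times
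\[
 \int_0^\infty\frac{t^{1/2}\,dt}{(t+t_k)(t+t_\ell)(t+1)^4}.
\]
This integral is of order $\bar t^{\,-1/2}$, where $\bar t=\max\{t_k,t_\ell\}$. Indeed, without the last factor it equals $\pi/(\sqrt{t_k}+\sqrt{t_\ell})$, and the interval $[\bar t,2\bar t]$ gives a matching lower bound. Since $(t_kt_\ell)^{1/4}\bar t^{\,-1/2}=\theta^{-3M|k-\ell|}$, the contribution is of order
\[
 \delta^5\,\theta^{-(x_{ki}+y_{ij}+z_{j\ell}+3M|k-\ell|)} .
\]
As $\mu\le3M$, the largest of these $n^4$ terms is $\delta^5\theta^{-\mu}$. Thus $|(A^{1/2})_{\sigma\tau}|$ lies between $c\,\delta^5\theta^{-\mu}$ and $c'n^4\delta^5\theta^{-\mu}$, for absolute constants $c,c'>0$. An approximation within a factor $2$ determines $\mu$ once $\theta>4c'n^4/c$.
\end{proof}

Finding a minimum weight triangle is equivalent, under subcubic reductions, to weighted all-pairs shortest paths \cite{vww}. Despite the recent progress in \cite{avw}, we know of no algorithm running in matrix multiplication time for either of the two problems in this section.

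\section{Conclusions}\label{sec:concl}
We have shown that the square root of an M-matrix with a triplet of short integers can be computed with component-wise accuracy in subcubic randomized time, and in factored form in matrix multiplication time. Singularity, reducibility and the size of the smallest nonzero eigenvalue do not affect these bounds. All the large linear systems are solved only with norm-wise accuracy.

These are complexity results: the powers of $L$ hidden in the bounds are large, and the algorithm has not been tested numerically. We have not shown that the exponent $(3+\omega)/2$ is optimal. It remains open whether the gap to Proposition~\ref{prop:apsp} can be closed, and whether the randomization can be removed.

\end{document}
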